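# A phase transition for estimating the existence threshold of unregularized M-estimators in single index models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian single-index model with $n/p\to\delta$, an unregularized M-estimator exists with high probability above a threshold $\delta_\infty$ and fails to exist below it (Koriyama & Bellec, 2025). The threshold depends on the unknown link. We ask how accurately it can be estimated from a sample that is itself too small for the M-estimator to exist. We determine the local minimax exponent in closed form, for general links and all but countably many $\delta>0$. The exponent is always positive, and it has its own phase transition at a ratio $\delta_{\rm est}$ strictly between $0$ and $\delta_\infty$. Above $\delta_{\rm est}$ the rate is $n^{-1/2}$. Below it the exponent is smaller than $1/2$ and varies with $\delta$. In logistic regression with a weak signal, $\delta_{\rm est}/\delta_\infty$ tends to $1/\pi$.

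## 1. Introduction

Consider $n$ independent pairs $(x_i,y_i)$ with $x_i\sim N(0,I_p)$, responses in a set $\mathcal Y\subset\{0,1,2,\dots\}$, and
$$\mathbb P(y_i=y\mid x_i)=P(y\mid x_i^\top w).$$
The unit vector $w$ and the kernel $P$, called the link, are both unknown. Given strictly convex losses $(\ell_y)_{y\in\mathcal Y}$, the unregularized M-estimator minimizes $\sum_i\ell_{y_i}(x_i^\top b)$ over $b\in\mathbb R^p$. Throughout, $n/p\to\delta\in(0,\infty)$.

Extending Cover (1965) and Candès & Sur (2020), Koriyama & Bellec (2025) found the ratio $\delta_\infty=\delta_\infty(P)$ at which a minimizer starts to exist. A statistician whose fit has just diverged would like to know this number, because $\delta_\infty p-n$ is roughly the number of observations still missing. The ProbeFrontier method of Sur & Candès (2019) locates it by discarding observations, which works only when $\delta>\delta_\infty$. Can it be located from below?

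In a parametric model it suffices to estimate the signal strength. Kong & Valiant (2018) estimate the best linear classification error under a known logistic link from very few samples. For an unknown link, the closest work is Sawaya et al. (2024). They treat a fitted index as a noisy measurement of the true one and recover the link by deconvolution, at a logarithmic rate. We borrow this viewpoint. However, classical deconvolution lower bounds take the noisy measurement as given, so they do not constrain procedures that use the full covariate vectors. We know of no earlier minimax result for $\delta_\infty$.

This paper has two aims:

- To find the exact minimax exponent for estimating $\delta_\infty$, over all estimators.
- To show that root-$n$ estimation becomes possible at a second threshold, strictly below $\delta_\infty$.

## 2. Main Result

Let $\psi(y)$ equal $1$, $-1$ or $0$ according as $\ell_y$ is decreasing, increasing or coercive. Let $(U,Y)$ have the law of $(x_i^\top w,y_i)$, and let $G\sim N(0,1)$ be independent of this pair. With
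$$W_t=G+tU,\qquad R_t=W_t\,\mathbf 1\{\psi(Y)W_t\le0\},$$
the formula of Koriyama and Bellec reads
$$\theta(P):=\frac1{\delta_\infty(P)}=\inf_{t\in\mathbb R}\varphi_P(t),\qquad \varphi_P(t)=\mathbb E[R_t^2].$$
We study estimation of $\theta$ near a reference link $P_0$.

**Assumption 2.1.** Under $P_0$:

1. $\mathbb P(\psi(Y)U\le0)>0$ and $\mathbb P(\psi(Y)U\ge0)>0$.
2. $\mu:=\mathbb E[\psi(Y)U]\neq0$.
3. Each $P_0(y\mid\cdot)$ is continuous almost everywhere, and $\mathbb E[Y^3\mid U=u]\le Ce^{C|u|}$ for some $C$.

Item 1 is Assumption 2.4 of Koriyama & Bellec (2025). By their Lemma A.1 it makes $\varphi=\varphi_{P_0}$ coercive. Writing $\phi_0=(2\pi)^{-1/2}$, we have
$$\varphi'(t)=2\mathbb E[UR_t],\qquad \varphi'(0)=-2\phi_0\mu,\qquad \varphi''(t)=2\mathbb E[U^2\mathbf 1\{\psi(Y)W_t\le0\}]>0. \tag{1}$$
So $\varphi$ has a unique minimizer $t_*$. Item 2 excludes only $t_*=0$, where $\theta(P_0)=1-\mathbb E[\psi(Y)^2]/2$. Changing the signs of $w$ and $u$ if necessary, we take $\mu>0$, so that $t_*>0$.

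Two squared correlations determine the answer. The first is that of $U$ with $W_{t_*}$:
$$q_*=\frac{t_*^2}{1+t_*^2}.$$
For the second, let $\mathcal I(q)$ be the mutual information between $Y$ and $W_t$ under $P_0$, where $q=t^2/(1+t^2)$. Put
$$\Phi_\delta(q)=\delta\,\mathcal I(q)+\tfrac12\{q+\log(1-q)\},\qquad J(q)=2\mathcal I'(q),\qquad 0\le q<1.$$
Call $\delta$ *regular* if $\Phi_\delta$ has a unique maximizer, and denote that maximizer by $q(\delta)$. All but countably many $\delta$ are regular (Lemma A.1). The number $q(\delta)$ is the Bayes-optimal overlap of Barbier et al. (2019): the best squared correlation with $w$ that can be reached when the link is known.

Let $\mathcal N_\eta$ be the set of links whose law of $(U,Y)$ is within total variation distance $\eta$ of the law under $P_0$. The local minimax error is
$$\mathcal R_n(\eta)=\inf\Big\{e>0:\ \exists\,\hat\theta\ \text{ with }\sup_{P\in\mathcal N_\eta,\ \|w\|=1}\mathbb P\big(|\hat\theta-\theta(P)|>e\big)\le\tfrac14\Big\}.$$
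For small $\eta$, $\theta$ is bounded away from $0$ on $\mathcal N_\eta$, so $\theta$ and $\delta_\infty$ have the same rates. Finally, for $z,q\in(0,1)$ define
$$\beta(z,q)=\begin{cases}\dfrac12,& z\le q,\\[2ex] \dfrac{\operatorname{artanh}\big((1-z)/\sqrt{1-q^2}\big)}{\operatorname{artanh}\sqrt{1-q^2}},& z>q.\end{cases}$$
This function is continuous, and $0<\beta(z,q)<1/2$ for $z>q$.

**Theorem 2.2.** *Let Assumption 2.1 hold, let $\delta$ be regular, and put $\beta=\beta(q_*,q(\delta))$.*

- *For every $\varepsilon>0$ there is $\eta>0$ such that $\mathcal R_n(\eta)\le n^{-\beta+\varepsilon}$ for large $n$.*
- *For every $\eta>0$, $\mathcal R_n(\eta)\ge n^{-\beta-o(1)}$.*
- *If $q(\delta)>q_*$, then $\mathcal R_n(\eta)\asymp n^{-1/2}$ for all small $\eta>0$.*

The next theorem locates the change of regime.

**Theorem 2.3.** *Under Assumption 2.1 there is a number*
$$0<\delta_{\rm est}\le\delta_\infty-(1-q_*)$$
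*such that, for regular $\delta$:*

- *if $\delta<\delta_{\rm est}$, then $q(\delta)<q_*$, and the exponent lies in $(0,1/2)$;*
- *if $\delta>\delta_{\rm est}$, then $q(\delta)>q_*$, and the rate is $n^{-1/2}$.*

*If each $P_0(y\mid\cdot)$ is log-concave, then every $\delta$ is regular, $q(\delta)$ is the unique solution of $q/(1-q)=\delta J(q)$, and*
$$\delta_{\rm est}=t_*^2/J(q_*).$$

The last statement covers logistic, binomial and Poisson regression.

The estimator behind Theorem 2.2 uses the centre $P_0$ of the neighbourhood, and we do not claim that it is computationally efficient. A polynomial rate needs no knowledge of the link.

**Proposition 2.4.** *There is an estimator depending only on the data and on $\psi$ with the following property. For every $\delta>0$, every $P_0$ satisfying Assumption 2.1 and every $\varepsilon>0$, its error under $P_0$ is $O_P(n^{-\beta(q_*,q_{\rm lin})+\varepsilon})$, where*
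$$q_{\rm lin}=\frac{\delta\mu^2}{\delta\mu^2+2\mathbb E[\psi(Y)^2]}.$$

## 3. Infinite Dimensional Extremal Problem

This section reduces Theorem 2.2 to an optimization problem over functions of one variable. Proofs are in the appendices.

Put $\chi=1-\psi^2/2$ and $g(u)=\mathbb E[\psi(Y)\mid U=u]$. Since $R_t^2=\chi(Y)W_t^2-\frac12\psi(Y)W_t|W_t|$,
$$\varphi_P(t)=\mathbb E[\chi(Y)]+t^2\,\mathbb E[\chi(Y)U^2]-\tfrac12\mathbb E\big[g(U)W_t|W_t|\big]. \tag{2}$$
Only the last term is hard to estimate, and it depends only on the odd part of $g$.

Let $h_k$ be the orthonormal Hermite polynomials. For a bounded function $f$ write $f_k=\mathbb E[f(U)h_k(U)]$ and $\Gamma_f(q)=\sum_kf_k^2q^k$. Define
$$\omega(\varepsilon;t,q)=\sup\Big\{\mathbb E\big[f(U)W_t|W_t|\big]:\ f\text{ odd},\ |f|\le1,\ \Gamma_f(q)\le\varepsilon^2\Big\}. \tag{3}$$
This is a modulus of continuity in the sense of Donoho & Liu (1991). It belongs to the scalar experiment in which $U$ is seen through a Gaussian proxy with squared correlation $q$. The high-dimensional experiment behaves like this scalar one with $q=q(\delta)$.

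**Theorem 3.1 (Equivalence).** *Let Assumption 2.1 hold and let $\delta$ be regular. Fix $0<q_-<q(\delta)<q_+<1$ and $0<t_-<t_*<t_+$.*

- *There are $\eta,C>0$ such that, for large $n$,*
$$\mathcal R_n(\eta)\le C\Big(n^{-1/2}+\sup_{0\le t\le t_+}\omega(n^{-1/2};t,q_-)\Big).$$
- *For every $\eta>0$ there are $t\in(t_-,t_+)$ and $c>0$ such that, for large $n$,*
$$\mathcal R_n(\eta)\ge c\,\omega(n^{-1/2};t,q_+).$$

**Theorem 3.2.** *Fix $t>0$ and $q\in(0,1)$, and put $z=t^2/(1+t^2)$. As $\varepsilon\to0$, both $\omega(\varepsilon;t,q)$ and $\sup_{0\le t'\le t}\omega(\varepsilon;t',q)$ are*

- *of order $\varepsilon$ if $z\le q$;*
- *equal to $\varepsilon^{2\beta(z,q)+o(1)}$ if $z>q$.*

The first two claims of Theorem 2.2 follow by letting $q_\pm\to q(\delta)$ and $t_\pm\to t_*$. For the third, choose $t_+^2/(1+t_+^2)\le q_-$.

The exponent has a geometric origin. Up to an explicit factor, the objective in (3) is a holomorphic function of $z$. The constraint $|f|\le1$ bounds it locally on the half-plane $\operatorname{Re}z<1$. The constraint on $\Gamma_f$ makes it small on the disc $|z|\le q$. Outside the disc, $2\beta(z,q)$ is the harmonic measure of the disc within the half-plane.

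Complex interpolation was used to compute minimax exponents by Polyanskiy et al. (2017), and harmonic measure appears in recent work on extrapolating learning curves (arXiv:2612.50236). Our extremal functions are rescaled Hermite functions, a family used by Kim (2014) for normal mixtures. They can be given any fixed number of derivatives bounded by $1$ without changing the exponent, so the slow rate is not caused by rough links.

The upper bound in Theorem 3.1 builds the proxy from one part of the sample and uses it on the rest. The lower bound must exclude every other use of the covariates. It rests on the following lemma.

**Lemma 3.3 (Posterior overlap).** *Let Assumption 2.1 hold and let $\delta$ be regular. Draw $w$ uniformly from the sphere, and then $n$ observations from $P_0$. Let $\nu$ be the posterior law of $w$ and $\bar w$ its mean.*

1. *Both $\bar w^\top w$ and $\|\bar w\|^2$ converge to $q(\delta)$ in probability.*
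2. *For every $q_+>q(\delta)$ there are $c>0$ and a data-dependent set $\mathcal G$ such that $\limsup\mathbb P(w\notin\mathcal G)\le1/4$ and*
$$\nu^{\otimes2}\{(v,v')\in\mathcal G^2:\ |v^\top v'|>q_+\}\le e^{-cp}.$$

We then draw a small fraction of the responses from a link perturbed by $f$. The second moment of the likelihood ratio involves $\Gamma_f(v^\top v')$ for two posterior draws $v,v'$. The exponential bound in Lemma 3.3 lets us replace their overlap by $q_+$.

## 4. Examples

Take $Y\mid U$ binomial with $k$ trials and success probability $1/(1+e^{-\kappa U})$, or Poisson with mean $e^{\kappa U}$. Let $\ell_y$ be the corresponding negative log-likelihood. For $\kappa>0$ these links are log-concave and satisfy Assumption 2.1. We compute both thresholds as $\kappa\to0$.

Integrating $\varphi''$ in (1) gives $t_*\sim\phi_0\mu/\mathbb E[\chi(Y)]$. Let $b(\kappa u)$ be the conditional mean of $Y$. Formula (5) below and Gaussian integration by parts give
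$$J(q)=\kappa^2\,\mathbb E\Big[\mathbb E[Y-b(\kappa U)\mid Y,W_t]^2\Big]\sim\kappa^2\operatorname{Var}(Y),$$
uniformly in $q$. Also $\mu\sim\kappa k2^{-k}$ in the binomial case and $\mu\sim\kappa/e$ in the Poisson case. Theorem 2.3 yields these limits.

| Model | $\delta_\infty$ | $\delta_{\rm est}$ |
|---|---|---|
| Binary logistic | $2$ | $2/\pi\approx0.637$ |
| Binomial, $k$ trials | $2^k/(2^k-1)$ | $2k/\{\pi(2^k-1)^2\}$ |
| Poisson | $2e/(2e-1)\approx1.225$ | $2/\{\pi(2e-1)^2\}\approx0.032$ |

In weak-signal Poisson regression, about 3% of the observations needed for the MLE to exist are enough to estimate the threshold at the parametric rate.

## Impact Statement

These results concern sample-size planning. They assume Gaussian covariates with known covariance, which should be checked before any practical use.

## References

- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116. arXiv:1708.03395.
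- Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.
- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- *How much is left to learn? Predicting model accuracy beyond the learning curve.* arXiv:2612.50236.
- Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* 20.
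- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.
- Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. *ICML*. arXiv:2501.03163.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.
- Sur, P. and Candès, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116.

## A. Derivation of the second threshold

Put $s=t^2=q/(1-q)$ and $M(s)=\mathbb E\operatorname{Var}(U\mid Y,W_t)$. We apply two Gaussian-channel identities (Guo et al., 2005; 2011) conditionally on $Y$:
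$$\frac{d}{ds}I(U;W_t\mid Y)=\tfrac12M(s),\qquad M'(s)=-\mathbb E\big[\operatorname{Var}(U\mid Y,W_t)^2\big]. \tag{4}$$
In particular $M$ is Lipschitz, since $\mathbb EU^4=3$. The variables $Y$ and $W_t$ are independent given $U$, so $\mathcal I(q)=\frac12\log(1+s)-I(U;W_t\mid Y)$. Hence $J$ is continuous, and
$$J(q)=(1+s)^2\Big(\frac1{1+s}-M(s)\Big)=(1+t^2)^2\,\mathbb E[\Delta_t^2],\qquad \Delta_t=\mathbb E[U\mid Y,W_t]-\frac{tW_t}{1+t^2}. \tag{5}$$
Since $\mathbb E[\psi(Y)\Delta_t]=\mu/(1+t^2)$, we have $J\ge\mu^2>0$. Define
$$D(q)=\frac q{(1-q)J(q)}.$$

**Lemma A.1.** *Every maximizer $q$ of $\Phi_\delta$ lies in $(0,1)$ and satisfies $D(q)=\delta$. All but countably many $\delta$ are regular. On the regular set, $q(\delta)$ is continuous and strictly increasing, and it tends to $0$ as $\delta\to0$.*

*Proof.* We have $\mathcal I\le H(Y)$, and this entropy is finite because $\mathbb EY<\infty$. So $\Phi_\delta(q)\to-\infty$ as $q\to1$, locally uniformly in $\delta$. Also $\Phi_\delta'=\frac12J\cdot(\delta-D)$ is positive at $0$. This proves the first claim. Continuity at regular points follows by compactness.

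Let $q,q'$ be maximizers for $\delta<\delta'$. Adding the two optimality inequalities gives $\mathcal I(q')\ge\mathcal I(q)$, so $q'\ge q$. Equality is impossible because $D(q)\ne D(q')$. Thus distinct irregular values of $\delta$ span disjoint nondegenerate intervals, and there are only countably many of them. Finally, $\Phi_\delta(q(\delta))\ge\Phi_\delta(0)=0$ gives $q(\delta)^2\le4\delta H(Y)$. ∎

### A.1. Proof of Theorem 2.3

Let $\delta_{\rm est}=\inf\{\delta\text{ regular}:q(\delta)>q_*\}$. Lemma A.1 gives $\delta_{\rm est}>0$ and the two bullet points.

For the upper bound, fix $0<t\le t_*$. We have $\mathbb E[R_tW_t]=\varphi(t)$ and $\mathbb E[\Delta_tW_t]=0$. The variable $\tilde R=R_t-\varphi(t)W_t/(1+t^2)$ is a function of $(Y,W_t)$. Using $\varphi'(t)\le0$, we find
$$\mathbb E[\tilde R^2]=\varphi(t)-\frac{\varphi(t)^2}{1+t^2},\qquad \mathbb E[\tilde R\Delta_t]=\frac{\varphi'(t)}2-\frac{t\varphi(t)}{1+t^2}\le-\frac{t\varphi(t)}{1+t^2}.$$
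By Cauchy–Schwarz and (5), $t^2\varphi(t)^2\le J(q)\,\mathbb E[\tilde R^2]$. Therefore
$$D(q)=\frac{t^2}{J(q)}\le\frac1{\varphi(t)}-\frac1{1+t^2}\le\delta_\infty-(1-q_*)\qquad(0<q\le q_*).$$
By Lemma A.1, $\Phi_\delta$ has no maximizer in $[0,q_*]$ once $\delta$ exceeds the right-hand side.

Now suppose the link is log-concave. The conditional density of $U$ given $(Y,W_t)$ is a log-concave function times a Gaussian density of variance $1/(1+s)$. The Brascamp–Lieb variance inequality gives $v:=(1+s)\operatorname{Var}(U\mid Y,W_t)\le1$. By (4) and (5),
$$\frac d{ds}\big[(1-q)J(q)\big]=\frac d{ds}\big[1-(1+s)M(s)\big]=\frac{\mathbb E[v^2-v]}{1+s}\le0.$$
So $D$ is strictly increasing. Hence every $\delta$ is regular, $q(\delta)=D^{-1}(\delta)$, and $\delta_{\rm est}=D(q_*)$. ∎

## B. Solution of the extremal problem: Theorem 3.2

Let $c_k=\mathbb E[G|G|h_k(G)]$. These coefficients vanish for even $k$, and $\sum c_k^2=3$. The correlation between $U$ and $W_t$ is $\sqrt z$, so Mehler's formula gives
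$$\mathbb E\big[f(U)W_t|W_t|\big]=t\sqrt{1+t^2}\,A_f(z),\qquad A_f(z)=\sum_{j\ge0}c_{2j+1}f_{2j+1}z^j. \tag{6}$$
If $\Gamma_f(q)\le\varepsilon^2$, then Cauchy–Schwarz yields
$$|A_f(z)|\le\sqrt{3/q}\;\varepsilon\qquad\text{for complex }|z|\le q. \tag{7}$$
The function $K(a)=\mathbb E[(G+a)|G+a|]$ is odd and strictly increasing. So the feasible choice $f=\varepsilon\tanh$ has objective $c\varepsilon$ with $c>0$. This settles the case $z\le q$.

For the remaining case, put $r=\sqrt{1-q^2}$ and
$$\zeta(z)=\frac{r-(1-z)}{r+(1-z)}.$$
This map sends the half-plane $\operatorname{Re}z<1$ onto the unit disc. Its zero $1-r$ and its pole $1+r$ have product $q^2$. It therefore sends $|z|\le q$ onto a centred disc, whose radius is
$$\zeta_0=\zeta(q)=\sqrt{\frac{1-r}{1+r}}.$$
On $[q,1)$ the map is increasing, and
$$\frac{\log\zeta(z)}{\log\zeta_0}=2\beta(z,q). \tag{8}$$

### B.1. Upper bound

We have $K'(0)=4\phi_0$ and $K'''(a)=4\phi_0e^{-a^2/2}$. Apply Taylor's formula to $K(tU)$ in (6). With $\xi=t^2=z/(1-z)$, this gives
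$$A_f(z)=\phi_0\sqrt{1-z}\,\Big\{4f_1+2\xi\int_0^1(1-v)^2\,\mathbb E\big[f(U)U^3e^{-\xi v^2U^2/2}\big]\,dv\Big\}.$$
If $\operatorname{Re}z<1$, then $\operatorname{Re}\xi>-1$. So this formula extends $A_f$ holomorphically to the half-plane. The extension is bounded on compact sets, uniformly over $|f|\le1$.

Fix $z\in(q,1)$ and $a\in(\zeta(z),1)$. Apply Hadamard's three-circles theorem to $A_f\circ\zeta^{-1}$ with radii $\zeta_0<\zeta(z)<a$. By (7),
$$\sup_{0\le z'\le z}|A_f(z')|\le C_a\,\varepsilon^{\log(a/\zeta(z))/\log(a/\zeta_0)}.$$
Letting $a\uparrow1$ and using (8) proves the upper bound.

### B.2. Lower bound

Define odd real functions $F_k$ by
$$\sum_{k\ge0}F_k(u)x^k=(1-x)^{-3/2}\,u\exp\Big(-\frac{1+x}{1-x}\cdot\frac{u^2}{2r}\Big),\qquad|x|<1. \tag{9}$$
On each disc $|x|\le a<1$, the right side is bounded uniformly in $u\in\mathbb R$. Cauchy's estimate gives $\|F_k\|_\infty\le e^{o(k)}$. The same argument applies to any fixed derivative of $F_k$.

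Let $B_k(z)=\mathbb E[F_k'(\sqrt{1-z}\,G)]$. For $f(u)=ue^{-\alpha u^2/2}$ one has $\mathbb E f'(\sqrt s\,G)=(1+\alpha s)^{-3/2}$. Inserting this in (9) gives
$$\sum_kB_k(z)x^k=\Big(1+\frac{1-z}r\Big)^{-3/2}\big(1-x\zeta(z)\big)^{-3/2}.$$
Therefore
$$B_k(z)=d_k\Big(1+\frac{1-z}r\Big)^{-3/2}\zeta(z)^k,\qquad d_k=\binom{k+1/2}k=e^{o(k)}. \tag{10}$$
In particular, $|B_k|\le d_k\zeta_0^k$ on the complex disc $|z|\le q$.

*The constraint.* Mehler's formula also gives $B_k(z)=\sum_jb_jz^j$ with $b_j=(F_k)_{2j+1}\,h'_{2j+1}(0)$. Here $h_{2j+1}'(0)^2=(2j+1)\binom{2j}j4^{-j}\ge1$. Parseval's identity on the circle $|z|=q$ yields
$$\Gamma_{F_k}(q)\le\sum_jb_j^2q^{2j}\le d_k^2\zeta_0^{2k}. \tag{11}$$

*The objective.* The third derivative of $u|u|$ is four times the point mass at $0$. Integrating by parts three times gives
$$c_{2j+1}=-\frac{4\phi_0\,h_{2j+1}'(0)}{(2j+1)(2j-1)}\qquad(j\ge1),$$
while $c_1=4\phi_0$. For $j\ge1$ we have $\int_0^1v^{2j}(v^{-2}-1)\,dv=2/\{(2j+1)(2j-1)\}$. Hence
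$$\frac{A_{F_k}(z)}{4\phi_0}=B_k(0)-\frac12\int_0^1\big(B_k(zv^2)-B_k(0)\big)(v^{-2}-1)\,dv.$$
Fix $z\in(q,1)$ and split the integral at $v_0=\sqrt{q/z}$. For $v\le v_0$, Schwarz's lemma gives $|B_k(zv^2)-B_k(0)|\le2d_k\zeta_0^k\,zv^2/q$. So
$$\frac{A_{F_k}(z)}{4\phi_0}=-\frac12\int_{v_0}^1B_k(zv^2)(v^{-2}-1)\,dv+O(d_k\zeta_0^k).$$
By (10) the integrand is positive. For each $z'\in(q,z)$, the integral is at least $c(z')\,d_k\zeta(z')^k$, which dominates the error term. Thus $-A_{F_k}(z)\ge\zeta(z)^ke^{-o(k)}$.

Take $k=\lceil\log\varepsilon/\log\zeta_0\rceil$ and $f=-F_k/\max(d_k,\|F_k\|_\infty)$. By (11), $f$ is feasible in (3). By (6) and (8), its objective is at least $\varepsilon^{2\beta(z,q)+o(1)}$. ∎

## C. The posterior overlap: Lemma 3.3

We use the following published result.

**Theorem C.1** (Barbier et al., 2019, Theorem 2, for a Gaussian prior and an integer-valued channel). *Let Assumption 2.1 hold, let $\delta$ be regular, and let $N/p\to\delta$. Draw $w^\circ\sim N(0,I_p/p)$ and $y_i^\circ\sim P_0(\cdot\mid x_i^\top w^\circ)$ for $i\le N$. If $w^1$ is a draw from the posterior of $w^\circ$, then $|\langle w^\circ,w^1\rangle|\to q(\delta)$ in probability.*

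For this prior their potential, minimized over its second argument, equals $\Phi_\delta(q)-\delta H(Y)$. Item 3 of Assumption 2.1 supplies their moment and continuity hypotheses.

We couple this Gaussian model with the spherical model of Lemma 3.3. Write $w^\circ=\varrho w$ with $\varrho=\|w^\circ\|$. Generate $y_i$ and $y_i^\circ$ by quantile transforms of the same uniform variable. Since $\varrho\to1$ in probability, item 3 gives $\mathbb P(y_i\ne y_i^\circ)\to0$.

Let $\mathcal D_N$ and $\mathcal D_N^\circ$ be generated by the first $N$ observations of each model, together with an independent source of randomness used for posterior draws. For a $\sigma$-field $\mathcal F$, put
$$Q(\mathcal F)=\mathbb E\big\|\mathbb E[w\mid\mathcal F]\big\|^2.$$

The next lemma says that a little side information is worth no more than a few extra observations. Its chain-rule step is the one used in the pinning lemma of Montanari (2008).

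**Lemma C.2.** *Let $S$ be discrete. Suppose that, given $w$, the observations after the $N$th are independent of $(S,\mathcal D_N)$. Then for $N'>N$,*
$$Q(\mathcal D_N,S)\le Q(\mathcal D_{N'})+\frac{2H(S)}{\mu^2(N'-N)}.$$
*In the Gaussian model, with independence given $w^\circ$, the same bound holds for $\mathcal D^\circ$ up to an additive $o(1)$.*

*Proof.* By the chain rule, some $j\in[N,N')$ satisfies
$$I(S;x_{j+1},y_{j+1}\mid\mathcal D_j)\le\frac{H(S)}{N'-N}.$$
Write $(x,y)=(x_{j+1},y_{j+1})$ and
$$a=\mathbb E[\psi(y)\mid x,\mathcal D_j,S]-\mathbb E[\psi(y)\mid x,\mathcal D_j].$$
Pinsker's inequality gives $\mathbb Ea^2\le2H(S)/(N'-N)$. The vector $x$ is standard Gaussian and independent of $(\mathcal D_j,S)$, and $\mathbb E[\psi(y)x\mid w]=\mu w$. Hence
$$\mathbb E[ax\mid\mathcal D_j,S]=\mu\big(\mathbb E[w\mid\mathcal D_j,S]-\mathbb E[w\mid\mathcal D_j]\big).$$
Bessel's inequality for the coordinates of $x$ gives $\mu^2\{Q(\mathcal D_j,S)-Q(\mathcal D_j)\}\le\mathbb Ea^2$. Since $Q$ is monotone in the $\sigma$-field, the bound follows.

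In the Gaussian model, use the same argument with $\mathbb E[\psi(y^\circ)x\mid w^\circ]$ in place of $\mu w$. Both vectors have norm at most $1$, and their mean squared distance is at most $4\mathbb P(y\ne y^\circ)=o(1)$. ∎

### C.1. Proof of Lemma 3.3, part 1

Write $q=q(\delta)$. We repeatedly use that regular ratios are dense and that $q(\cdot)$ is continuous on them.

*The Gaussian model.* Theorem C.1 and uniform integrability give
$$Q(\mathcal D_n^\circ)=\mathbb E\langle w^\circ,w^1\rangle+o(1)\le q+o(1).$$
For the reverse bound, take a regular $\delta'<\delta$ and $N=\lfloor\delta'p\rfloor$. Fix $L$, and draw $w^1,\dots,w^L$ from the posterior based on $N$ observations. Let $S$ list the signs $s_a$ of $\langle w^\circ,w^a\rangle$. The vector $v=L^{-1}\sum_as_aw^a$ satisfies
$$\mathbb E\langle v,w\rangle\to q(\delta'),\qquad \mathbb E\|v\|^2\le q(\delta')+1/L+o(1).$$
Since $H(S)\le L\log2$, Lemma C.2 gives
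$$Q(\mathcal D_n^\circ)+o(1)\ge Q(\mathcal D^\circ_N,S)\ge2\mathbb E\langle v,w\rangle-\mathbb E\|v\|^2\ge q(\delta')-1/L-o(1).$$
Letting $L\to\infty$ and $\delta'\uparrow\delta$ shows that $Q(\mathcal D_n^\circ)\to q$. Thus $\langle w^\circ,w^1\rangle$ and its absolute value have the same limiting mean, so $\langle w^\circ,w^1\rangle\to q$ in $L^1$. Taking conditional expectations proves part 1 with $\mathbb E[w\mid\mathcal D^\circ_n]$ in place of $\bar w$.

*The spherical model.* Let $\mathcal F_N=\mathcal D_N\vee\mathcal D_N^\circ$. It is obtained from $\mathcal D_N^\circ$ by revealing the integers $S_i=(1+y_i)\mathbf 1\{y_i\ne y_i^\circ\}$ for $i\le N$. By Hölder's inequality, $\mathbb ES_i\to0$. The geometric law maximizes entropy for a given mean, so $H(S_1,\dots,S_N)=o(p)$. The same holds with the two models exchanged.

Take regular $\delta'<\delta<\delta''$, and put $N'=\lfloor\delta'p\rfloor$ and $N''=\lfloor\delta''p\rfloor$. Lemma C.2 gives
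$$Q(\mathcal D_n^\circ)\le Q(\mathcal F_n)\le Q(\mathcal D^\circ_{N''})+o(1),\qquad Q(\mathcal D^\circ_{N'})\le Q(\mathcal F_{N'})\le Q(\mathcal D_n)+o(1).$$
Also $Q(\mathcal D_n)\le Q(\mathcal F_n)$. So $Q(\mathcal D_n)$, $Q(\mathcal D_n^\circ)$ and $Q(\mathcal F_n)$ all tend to $q$. By Pythagoras, both $\bar w$ and $\mathbb E[w\mid\mathcal D_n^\circ]$ are within $o(1)$ of $\mathbb E[w\mid\mathcal F_n]$ in $L^2$. ∎

### C.2. Proof of Lemma 3.3, part 2

Put $\gamma=(q_+-q)/2$ and $L=\lceil e^{cp}\rceil$. Draw $w^1,\dots,w^L$ independently from $\nu$. Let $S$ record the index $a$ and the sign $\sigma$ that maximize $\sigma(w-\bar w)^\top w^a$, so that $H(S)\le\log(2L)$. The maximizing vector $\sigma w^a$ has norm $1$ and is $(\mathcal D_n,S)$-measurable. By Cauchy–Schwarz and Lemma C.2, for regular $\delta''>\delta$,
$$\Big(\mathbb E\max_a|(w-\bar w)^\top w^a|\Big)^2\le Q(\mathcal D_n,S)-Q(\mathcal D_n)\le q(\delta'')-q+\frac{2c}{\mu^2(\delta''-\delta)}+o(1).$$
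Choose $\delta''$, and then $c$, so that the right side is eventually at most $(\gamma/8)^2$. Define
$$\mathcal G=\Big\{v:\ |\bar w^\top v|\le q+\gamma\ \text{ and }\ \nu\{v':|(v-\bar w)^\top v'|>\gamma\}\le1/L\Big\}.$$
By part 1, $w$ violates the first condition with probability $o(1)$. If it violates the second, then the maximum above exceeds $\gamma$ with conditional probability at least $1-(1-1/L)^L\ge1/2$. By Markov's inequality, the second condition therefore fails with probability at most $1/4$.

Finally, if $v,v'\in\mathcal G$ and $|v^\top v'|>q_+$, then $|(v-\bar w)^\top v'|>\gamma$. For each $v\in\mathcal G$, such $v'$ have $\nu$-mass at most $1/L$. ∎

## D. Equivalence between estimation and the extremal problem: Theorem 3.1

Write $\mu_P=\mathbb E_P[\psi(Y)U]$. Coupling the responses and using Cauchy–Schwarz gives, for $P\in\mathcal N_\eta$,
$$|\mu_P-\mu|\le2\sqrt\eta,\qquad|\varphi_P(t)-\varphi(t)|\le(1+t^2)\sqrt{3\eta}. \tag{12}$$

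**Lemma D.1.** *Let $0<q_1<q(\delta)$. There are $\eta>0$, $\delta''<\delta$, and a unit vector $\hat w$ computed from the first $\lfloor\delta''p\rfloor$ observations, such that $\mathbb P(\hat w^\top w\ge\sqrt{q_1})\to1$ uniformly over $P\in\mathcal N_\eta$ and $w$.*

*Proof.* Choose $\delta'<\delta''<\delta$ with $\delta'$ regular and $q(\delta')>q_1$, and put $N=\lfloor\delta'p\rfloor$. Let $T(X,y)$ be the normalized posterior mean for the link $P_0$, based on $N$ observations. Set $T=x_1/\|x_1\|$ where this is undefined. The map $T$ is rotation equivariant, so under $P_0$ the law of $T^\top w$ does not depend on $w$. By Lemma 3.3, $T^\top w\to\sqrt{q(\delta')}$ in probability.

Under $P\in\mathcal N_\eta$, couple the observed responses $y$ with responses $y^0$ from $P_0$, so that each coordinate differs with probability at most $\eta$. Fix an integer $M_0>\mathbb E_{P_0}Y$ and put $k=\lfloor2\eta N\rfloor$. With probability tending to $1$ uniformly, $y^0$ belongs to
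$$\Big\{y'\in\mathcal Y^N:\ \#\{i:y_i'\ne y_i\}\le k,\ \sum_iy_i'\le M_0N\Big\}.$$
This set has at most $\binom Nk\binom{M_0N+k}k\le e^{b(\eta)N}$ elements, where $b(\eta)\to0$ as $\eta\to0$. Its image $\mathcal L$ under $T(X,\cdot)$ thus contains a vector $v$ with $v^\top w\ge\sqrt{q(\delta')}-o_P(1)$.

Let $\hat m$ be the average of $\psi(y_i)x_i$ over $N<i\le\delta''p$. For a unit vector $v$, the variables $\psi(y_i)x_i^\top v$ have mean $\mu_Pv^\top w$ and are sub-Gaussian with an absolute constant. By a union bound, with probability tending to $1$,
$$\max_{v\in\mathcal L}|\hat m^\top v-\mu_Pv^\top w|\le C\sqrt{\frac{b(\eta)N+\log p}{(\delta''-\delta')p}}.$$
Let $\hat w$ maximize $\hat m^\top v$ over $\mathcal L$. By (12), the claim holds when $\eta$ is small. ∎

### D.1. Upper bound

Fix $q_1\in(q_-,q(\delta))$ and take $\hat w$ from Lemma D.1. Condition on the observations used to compute it, and suppose $\rho:=\hat w^\top w\ge\sqrt{q_1}$. There remain $m\asymp p$ fresh observations.

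*The estimator.* Consider the element of $\ell^1$
$$\mathbf s(P,\rho)=\Big(\mathbb E\chi(Y),\ \ \rho^2\,\mathbb E[\chi(Y)h_2(U)],\ \ \mu_P^2,\ \ (k^{-2}\rho^kg_k)_{k\ge1}\Big).$$
With $V_i=x_i^\top\hat w$, the averages of $\chi(y_i)$, $\chi(y_i)h_2(V_i)$ and $\psi(y_i)h_k(V_i)$ are unbiased for $\mathbb E\chi(Y)$, $\rho^2\mathbb E[\chi(Y)h_2(U)]$ and $\rho^kg_k$. Each has variance at most $1/m$. As in Kong & Valiant (2018), estimate $\mu_P^2$ by
$$\frac1{m(m-1)}\sum_{i\ne j}\psi(y_i)\psi(y_j)\,x_i^\top x_j.$$
This is unbiased, with variance at most $4/m+2p/\{m(m-1)\}$. Together these estimates form a vector $\hat{\mathbf s}$ with $\mathbb E\|\hat{\mathbf s}-\mathbf s(P,\rho)\|_1\le Cn^{-1/2}$.

Among all links $\tilde P$ with $\mu_{\tilde P}\ge0$ and all $\tilde\rho\in[0,1]$, choose a pair minimizing $\|\hat{\mathbf s}-\mathbf s(\tilde P,\tilde\rho)\|_1$ to within $n^{-1/2}$. A measurable choice exists because $\ell^1$ is separable. Output $\hat\theta=\theta(\tilde P)$.

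*Its error.* By Markov's inequality, with probability at least $0.9$,
$$\|\mathbf s(\tilde P,\tilde\rho)-\mathbf s(P,\rho)\|_1\le Cn^{-1/2}.$$
For small $\eta$ we have $g_1=\mu_P\ge\mu/2$. The coordinates $\mu_P^2$ and $\rho g_1$ then give $|\mu_{\tilde P}-\mu_P|+|\tilde\rho-\rho|\le Cn^{-1/2}$. Since $|\tilde g_k|\le1$,
$$\rho^k|\tilde g_k-g_k|\le|\tilde\rho^k\tilde g_k-\rho^kg_k|+k|\tilde\rho-\rho|\le Ck^2n^{-1/2}.$$
In the same way, the first two expectations in (2) differ by $O(n^{-1/2})$ between $P$ and $\tilde P$.

Let $f$ be the odd part of $(\tilde g-g)/2$. Then $|f|\le1$ and
$$\Gamma_f(q_-)\le\frac Cn\sum_kk^4(q_-/q_1)^k\le\frac{C'}n.$$
Rescaling $f$ shows that $\omega(C\varepsilon;t,q)\le C\omega(\varepsilon;t,q)$ for $C\ge1$. So (2) yields
$$\sup_{0\le t\le t_+}|\varphi_{\tilde P}(t)-\varphi_P(t)|\le C\Big(n^{-1/2}+\sup_{0\le t\le t_+}\omega(n^{-1/2};t,q_-)\Big). \tag{13}$$
The right side tends to $0$ by Theorem 3.2.

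We have $\varphi(t_*)<\min\{\varphi(0),\varphi(t_+)\}$. By (12) and (13), the same inequality holds for $\varphi_P$ and $\varphi_{\tilde P}$ when $\eta$ is small and $n$ is large. Both functions are convex, so both attain their infima in $[0,t_+]$. Hence (13) bounds $|\hat\theta-\theta(P)|$. ∎

### D.2. Proof of Proposition 2.4

Take $\hat w=\hat m/\|\hat m\|$, where $\hat m$ is the average of $\psi(y_i)x_i$ over the first half of the sample. Then $\hat m^\top w\to\mu$ in probability. Given the responses, the component of $\hat m$ orthogonal to $w$ is Gaussian, and its squared norm tends to $2\mathbb E[\psi(Y)^2]/\delta$. So $\hat w^\top w\to\sqrt{q_{\rm lin}}$.

Apply the estimator of Section D.1 to the second half with this $\hat w$. It makes no use of $P_0$. The bound (13) holds for any $q_-<q_{\rm lin}$ and $t_+>t_*$, with probability arbitrarily close to $1$ if $C$ is large. Theorem 3.2 and the continuity of $\beta$ finish the proof. ∎

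### D.3. Lower bound

*Two links.* Since $\mu\ne0$, there are labels $y_+,y_-$ with $\psi(y_+)-\psi(y_-)\ge1$. For odd $f$ with $|f|\le1$ and for $0<\lambda<\min(\eta,1)$, define
$$\Pi_f(y_\pm\mid u)=\frac{1\pm f(u)}2,\qquad P_{\lambda,f}=(1-\lambda)P_0+\lambda\Pi_f\in\mathcal N_\eta.$$
Let $c$ and $\mathcal G$ be as in Lemma 3.3, and put $m=\lceil2\lambda n\rceil$. By (12) and strict convexity, the minimizer $t_\lambda$ of $\varphi_{P_{\lambda,0}}$ tends to $t_*$ as $\lambda\to0$. Fix $\lambda$ so small that
$$t_\lambda\in(t_-,t_+),\qquad2^me^{-cp}\to0,\qquad e^{2\lambda}-1<\tfrac14.$$
Put $\omega_n=\omega(n^{-1/2};t_\lambda,q_+)$, and choose $f$ feasible for this problem with objective at least $\omega_n/2$. An odd perturbation leaves the first two terms of (2) unchanged. Hence
$$\theta(P_{\lambda,f})\le\varphi_{P_{\lambda,f}}(t_\lambda)\le\theta(P_{\lambda,0})-\lambda\omega_n/8. \tag{14}$$

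*A more informative experiment.* Let $w$ be uniform on the sphere. Suppose we observe $n$ pairs from $P_0$ and, separately, $m$ pairs from either $\Pi_0$ or $\Pi_f$, all with the same $w$. Using independent Bernoulli$(\lambda)$ coins to choose between the blocks, we can simulate $n$ observations from $P_{\lambda,0}$ or $P_{\lambda,f}$. The second block runs out with probability $o(1)$. It therefore suffices to bound the total variation distance $\mathrm{TV}$ in this experiment.

The first block has the same law under both hypotheses, and given this block $w$ has law $\nu$. Encode the responses of the second block as signs $\sigma_i$. Under $\Pi_0$ they are independent fair signs; write $\mathbb E_0$ for expectation over the second block under this hypothesis. The conditional likelihood ratio is $\int\Lambda_v\,\nu(dv)$, where
$$\Lambda_v=\prod_{i=1}^m\big(1+\sigma_if(x_i^\top v)\big),\qquad\mathbb E_0\Lambda_v=1,\qquad\mathbb E_0[\Lambda_v\Lambda_{v'}]=\big(1+\Gamma_f(v^\top v')\big)^m.$$
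We have $|\Gamma_f|\le1/n$ on $[-q_+,q_+]$ and $|\Gamma_f|\le1$ on $[-1,1]$. Split the integral over $\mathcal G$ and its complement, and apply Cauchy–Schwarz on $\mathcal G$. By Lemma 3.3,
$$\begin{aligned}\mathbb E_0\Big|\int(\Lambda_v-1)\,\nu(dv)\Big|&\le2\nu(\mathcal G^c)+\Big(\iint_{\mathcal G^2}\big[(1+\Gamma_f(v^\top v'))^m-1\big]\,\nu(dv)\,\nu(dv')\Big)^{1/2}\\&\le2\nu(\mathcal G^c)+\big(e^{m/n}-1+2^me^{-cp}\big)^{1/2}.\end{aligned}$$
Averaging over the first block gives
$$\limsup\mathrm{TV}\le\tfrac14+\tfrac12\sqrt{e^{2\lambda}-1}<\tfrac12.$$

*Conclusion.* Suppose an estimator had error below $\lambda\omega_n/16$ with probability at least $3/4$, under both links and every $w$. By (14) it would yield a test whose two error probabilities sum to at most $1/2$. This forces $\mathrm{TV}\ge1/2-o(1)$, which is impossible for large $n$. Hence $\mathcal R_n(\eta)\ge\lambda\omega_n/16$. ∎
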